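\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assume}{\bf Assumption}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Drift-Free Proof of the Convergence Bound for
AIGC-Empowered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with artificial intelligence-generated content
(AIGC), a server recruits clients that train on real or partly synthetic
data. The incentive mechanism of Huang, Wu, Li and Chen for this setting
rests on a convergence bound in terms of the clients' data quality. Bounds
of that form are usually proved by estimating how far the local models drift
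from a virtual centralized trajectory. We give a proof that needs no such
trajectory, no drift estimate and no descent lemma. Two tangent inequalities
show that each local step contracts a shifted optimality gap, and Jensen's
inequality carries the contraction through aggregation. This recovers the
theorem with its exact rate and its whole range of learning rates. It also
replaces an error coefficient that is exponential in the number of local
steps by one that does not depend on that number.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a shared model by alternating
local gradient steps at the clients with averaging at a server
\cite{mcmahan}. Its accuracy suffers when the clients' datasets are skewed.
Generated samples can reduce the skew, but they cost money, so the server has
to decide how much better data is worth. Huang, Wu, Li and Chen \cite{huang}
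answer this question with the IMFL-AIGC mechanism. Their main convergence
result \cite[Theorem~1]{huang} bounds the final training loss, and this bound
is the accuracy term in the cost that their server minimizes.

The standard route to such a bound is due to Wang et al.\ \cite{wang}. First,
one introduces a centralized gradient descent trajectory, restarted after
every aggregation. Second, one bounds by induction the drift of the local
models from this trajectory. Third, one proves that the trajectory makes
progress, transfers the progress to the aggregated model, and accumulates the
errors over all rounds. The drift estimate produces the factor
$(1+\eta\rho)^h-1$ that appears in \cite{huang}, where $h$ is the number of
local steps, $\eta$ the learning rate and $\rho$ the smoothness constant.

We show that the theorem needs no control of the drift. As in Hou et al.\
\cite[App.~E.1.1]{hou}, we evaluate the \emph{global} loss at the
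\emph{local} models and use convexity when they are averaged. Their one-step
estimate has a different rate and error term from those required here. We
replace it by a first-order estimate that gives the required ones directly.

Our contributions are the following:
\begin{itemize}
\item \textit{A short proof at full strength}. We derive
\cite[Theorem~1]{huang} from one inequality for a local step and one for an
aggregation. Beyond the hypotheses, they use only the Cauchy--Schwarz
inequality.
\item \textit{A smaller error coefficient}. The same proof shows that the
coefficient of \cite{huang} for $h=1$ is valid for every $h$.
\item \textit{Weaker hypotheses}. We need regularity of the global loss only,
and a gradient bound only at the local models. The second point matters,
because no function on all of $\mathbb{R}^n$ is both Lipschitz and strongly
convex.
\end{itemize}

\section{System Model}
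This section recalls the training procedure and the client attributes of
\cite{huang}, and then states our assumptions. Table~\ref{tab:not} collects
the notation.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{Notation.}
\label{tab:not}
\centering
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$\mathcal{K}$, $\N$ & Candidate and participating clients\\
$T$, $h$ & Global iterations, local steps per iteration\\
$d_k$, $B_k$, $\nu_k$ & Data size, batch size and weight of client $k$\\
$\chi_k$ & Bound on the gradient error of client $k$\\
$\Lambda(\N)$ & Weighted average of the $\chi_k$\\
$\Delta(\w)$, $\Theta$ & Optimality gap at $\w$ and at the initial model\\
\hline
\end{tabular}
\end{table}

\subsection{AIGC-Empowered Federated Learning}
Each candidate client $k\in\mathcal{K}$ holds $d_k$ samples. Its loss is
$F_{k,L}$ on its local dataset and $F_{k,A}$ on its AIGC-enhanced dataset.
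The global loss $F:\mathbb{R}^n\to\mathbb{R}$ is the average of the
$F_{k,L}$, $k\in\mathcal{K}$, with weights proportional to $d_k$. A nonempty
set $\N=\N^L\cup\N^A\subseteq\mathcal{K}$ participates, where clients in
$\N^L$ train on $F_k=F_{k,L}$ and clients in $\N^A$ on $F_k=F_{k,A}$. The
batch sizes are $B_k=d_k/h$, so the aggregation weights are
\[
\nu_k=\frac{d_k}{\sum_{i\in\N}d_i}=\frac{B_k}{\sum_{i\in\N}B_i}.
\]
Starting from $\w^0$, global iteration $t=1,\dots,T$ has two stages.

1) Local training: client $k\in\N$ sets $\w_k^{t,0}=\w^{t-1}$ and computes
\[
\w_k^{t,j}=\w_k^{t,j-1}
-\eta\nabla F_k(\w_k^{t,j-1};\boldsymbol{\xi}_k^{t,j}),
\quad j=1,\dots,h,
\]
where $\boldsymbol{\xi}_k^{t,j}$ is a mini-batch.

2) Aggregation: the server sets $\w^t=\sum_{k\in\N}\nu_k\w_k^{t,h}$.

The model $\w^T$ is written $\w(T,Th)$ in \cite{huang}.

\subsection{Client's Attributes}
In \cite{huang}, $\Vert\nabla F_k(\w)-\nabla F(\w)\Vert$ is at most
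$\lambda_k$ for $k\in\N^L$ and at most $\lambda_{k,A}$ for $k\in\N^A$. The
sampling error satisfies
$\Vert\nabla F_k(\w;\boldsymbol{\xi})-\nabla F_k(\w)\Vert^2\le\psi^2/B_k$,
which is assumed there for every mini-batch and not merely in expectation. By
the triangle inequality,
\begin{equation}\label{eq:err}
\Vert\nabla F_k(\w;\boldsymbol{\xi})-\nabla F(\w)\Vert\le\chi_k,
\end{equation}
where
\[
\chi_k=\frac{\psi}{\sqrt{B_k}}+
\begin{cases}
\lambda_k, & k\in\N^L,\\
\lambda_{k,A}, & k\in\N^A.
\end{cases}
\]
We put $\Lambda(\N)=\sum_{k\in\N}\nu_k\chi_k$. Inequality \eqref{eq:err} is
all that the convergence proof uses about the clients' data.

\subsection{Global Loss}
Let $\w^\ast$ minimize $F$, and write $\Delta(\w)=F(\w)-F(\w^\ast)$ and
$\Theta=\Delta(\w^0)$.

\begin{assume}\label{as}
There are constants $0<\mu\le\rho$ and $\beta\ge0$ such that:
\begin{itemize}
\item \textit{1)} $F$ is convex and $\nabla F$ is $\rho$-Lipschitz;
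\item \textit{2)} $\Vert\nabla F(\w)\Vert^2\ge2\mu\Delta(\w)$ for all $\w$
(the Polyak--{\L}ojasiewicz condition);
\item \textit{3)} $\Vert\nabla F(\w_k^{t,j})\Vert\le\beta$ for all $k\in\N$,
$1\le t\le T$ and $1\le j\le h$.
\end{itemize}
\end{assume}

\noindent\textbf{Remark} 1: The hypotheses of \cite{huang} imply
Assumption~\ref{as}. There, every client loss is $\beta$-Lipschitz,
$\rho$-smooth and $\mu$-strongly convex, and the average $F$ inherits these
properties. This gives 1), 3) and $\mu\le\rho$. It also gives 2),\footnote{The
square on the gradient norm is missing from the statement of this condition
in \cite{huang}. We use the standard form, which follows from the strong
convexity assumed there.} since
\[
\Delta(\w)\le\langle\nabla F(\w),\w-\w^\ast\rangle
-\tfrac{\mu}{2}\Vert\w-\w^\ast\Vert^2
\le\tfrac{1}{2\mu}\Vert\nabla F(\w)\Vert^2 .
\]
Read on all of $\mathbb{R}^n$, Lipschitz continuity and strong convexity are
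incompatible, a known issue in this literature \cite{nguyen}. Our proof makes
no use of this incompatibility: Section~\ref{sec:beta} shows that every
smooth strongly convex $F$ satisfies Assumption~\ref{as}.

\section{Convergence Analysis}
We first prove the convergence bound. We then check that its hypotheses can
be met, which is not needed for the proof.

\subsection{Convergence Bound}
For $0<\eta<1/\rho$, define $\phi=1-2\mu\eta+2\mu\rho\eta^2$ and
\[
\kappa_0=\frac{\beta\eta}{1-\phi}=\frac{\beta}{2\mu(1-\rho\eta)},\qquad
\kappa_1=\frac{\beta[(1+\eta\rho)^h-1]}{\rho(1-\phi^h)}.
\]
Since $0<2\mu\eta(1-\rho\eta)\le2\rho\eta(1-\rho\eta)\le\frac12$, we have
$\frac12\le\phi<1$. Comparing two geometric sums term by term gives
\begin{equation}\label{eq:kappa}
\kappa_1=\kappa_0\,
\frac{\sum_{j=0}^{h-1}(1+\eta\rho)^j}{\sum_{j=0}^{h-1}\phi^j}\ge\kappa_0 .
\end{equation}
Hence \cite[Theorem~1]{huang} is the case $\kappa=\kappa_1$ of the following
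result.

\begin{thm}\label{thm:main}
\textit{Let Assumption~\ref{as} hold, let $0<\eta<1/\rho$, and let
$\kappa\ge\kappa_0$. For every realization of the mini-batches,}
\begin{equation}\label{eq:main}
F(\w^T)-F(\w^\ast)\le\phi^{hT}\Theta+(1-\phi^{hT})\kappa\Lambda(\N).
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\w^+=\w-\eta\bg$ be a local step of client $k$. Put $\ba=\nabla F(\w)$
and $\bu=\w-\eta\ba$. Adding the tangent inequalities
$F(\bx)-F(\by)\le\langle\nabla F(\bx),\bx-\by\rangle$ for the pairs
$(\w^+,\bu)$ and $(\bu,\w)$, we get
\begin{align}
&\Delta(\w^+)-\Delta(\w)\notag\\
&\quad\le\eta\langle\nabla F(\w^+),\ba-\bg\rangle
-\eta\langle\nabla F(\bu),\ba\rangle\notag\\
&\quad\le\eta\beta\chi_k-\eta(1-\rho\eta)\Vert\ba\Vert^2\notag\\
&\quad\le(1-\phi)\bigl(\kappa\chi_k-\Delta(\w)\bigr).\label{eq:step}
\end{align}
The second inequality is Cauchy--Schwarz with
$\Vert\nabla F(\w^+)\Vert\le\beta$, $\Vert\ba-\bg\Vert\le\chi_k$ and
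$\Vert\nabla F(\bu)-\ba\Vert\le\rho\eta\Vert\ba\Vert$. The third uses
$\eta\beta\le(1-\phi)\kappa$ and $\Vert\ba\Vert^2\ge2\mu\Delta(\w)$.

Inequality \eqref{eq:step} says that
$\Delta(\w^+)-\kappa\chi_k\le\phi\,(\Delta(\w)-\kappa\chi_k)$. Every client
takes $h$ such steps from $\w^{t-1}$, so Jensen's inequality gives
\begin{align}
\Delta(\w^t)-\kappa\Lambda(\N)
&\le\sum_{k\in\N}\nu_k\bigl(\Delta(\w_k^{t,h})-\kappa\chi_k\bigr)\notag\\
&\le\phi^h\bigl(\Delta(\w^{t-1})-\kappa\Lambda(\N)\bigr).\label{eq:round}
\end{align}
Applying this for $t=T,\dots,1$ yields \eqref{eq:main}.
\end{IEEEproof}

\noindent\textbf{Remark} 2: For $\beta>0$, the coefficient $\kappa_1$ equals
$\kappa_0$ at $h=1$ and grows exponentially in $h$, whereas $\kappa_0$ does
not depend on $h$. The server's cost in \cite{huang} can therefore be formed
with $\kappa_0$ in place of $\kappa_1$. For fixed data sizes, $h$ still enters
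$\Lambda(\N)$ through $B_k=d_k/h$.

\subsection{Discussion on the Gradient Bound}\label{sec:beta}
Condition 3) always holds for some $\beta$ independent of $T$. This follows
from the usual estimate for gradient descent with errors
\cite{friedlander,ajalloeian,hou}, which we reproduce.

\begin{prop}\label{prop:beta}
\textit{Suppose that conditions 1) and 2) of Assumption~\ref{as} hold and
that $0<\eta<1/\rho$. Then condition 3) holds with $\beta=\sqrt{2\rho M}$,
where $M=\max\{\Theta,\ \max_{k\in\N}\chi_k^2/(2\mu)\}$.}
\end{prop}

\begin{IEEEproof}
The descent lemma \cite[Lemma~1.2.3]{nesterov} states that a function with
$\rho$-Lipschitz gradient satisfies
\[
F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle
+\tfrac{\rho}{2}\Vert\by-\bx\Vert^2 .
\]
In the notation of the previous proof, since $\rho\eta<1$,
\begin{align}
\Delta(\w^+)
&\le\Delta(\w)-\eta\langle\ba,\bg\rangle
+\tfrac{\eta}{2}\Vert\bg\Vert^2\notag\\
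&=\Delta(\w)-\tfrac{\eta}{2}\Vert\ba\Vert^2
+\tfrac{\eta}{2}\Vert\bg-\ba\Vert^2\notag\\
&\le(1-\mu\eta)\Delta(\w)+\tfrac{\eta}{2}\chi_k^2.\label{eq:known}
\end{align}
As $\frac{\eta}{2}\chi_k^2\le\mu\eta M$, local steps preserve the set
$\{\Delta\le M\}$. This set is convex and contains $\w^0$, so it contains all
local and global models. On it, the descent lemma with
$\by=\bx-\nabla F(\bx)/\rho$ gives
$\Vert\nabla F(\bx)\Vert^2\le2\rho\Delta(\bx)\le2\rho M$.
\end{IEEEproof}

\section{Client's Behavior}
The other theorem of \cite{huang} describes how a client responds to the unit
reward $r$. It is independent of Theorem~\ref{thm:main}. We include a brief
derivation for completeness and claim no novelty for it.

Let $s_k$ be the unit computing cost, $\lambda$ the largest tolerated
gradient deviation, $\lambda_{k,A}=\theta\lambda_k$, and $d_k\delta\lambda_k$
the synthesis fee.\footnote{In the notation of \cite{huang}, the fee is
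$d_kp_k^+s_{AI}$, where $p_k^+=EMD_k/2=\lambda_k/(2g_{data})$ and
$\delta=s_{AI}/(2g_{data})$.} We take $0<\lambda_k<\lambda$ and
$0\le\theta<1$. Abstaining has utility $0$. Training on the local or the
enhanced dataset has utility $d_kU^L$ or $d_kU^A$, where
\[
U^L=r\bigl(1-\tfrac{\lambda_k}{\lambda}\bigr)-s_k,\quad
U^A=r\bigl(1-\tfrac{\theta\lambda_k}{\lambda}\bigr)-s_k-\delta\lambda_k .
\]
Ties favor participation, and then the enhanced dataset. Define
\[
\zeta_1=\frac{\lambda s_k}{\lambda-\lambda_k},\quad
\zeta_2=\frac{\lambda(s_k+\delta\lambda_k)}{\lambda-\theta\lambda_k},\quad
\zeta_3=\frac{\lambda\delta}{1-\theta}.
\]

\begin{thm}[{\cite[Theorem~2]{huang}}]
\textit{A client with $\zeta_1\le\zeta_3$ abstains for $r<\zeta_1$, uses its
local dataset for $\zeta_1\le r<\zeta_3$, and uses its enhanced dataset for
$r\ge\zeta_3$. A client with $\zeta_1>\zeta_3$ abstains for $r<\zeta_2$ and
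uses its enhanced dataset otherwise.}
\end{thm}

\begin{IEEEproof}
With $p=1-\lambda_k/\lambda>0$ and $q=(1-\theta)\lambda_k/\lambda>0$, we have
$U^L=p(r-\zeta_1)$, $U^A-U^L=q(r-\zeta_3)$ and $U^A=(p+q)(r-\zeta_2)$. So the
local dataset is chosen exactly when $\zeta_1\le r<\zeta_3$, and the enhanced
one exactly when $r\ge\max\{\zeta_2,\zeta_3\}$. Both cases follow, because
$\zeta_2=(p\zeta_1+q\zeta_3)/(p+q)$ lies between $\zeta_1$ and $\zeta_3$.
\end{IEEEproof}

\section{Evaluation of the Bound}
\subsection{Comparison of the Coefficients}
Table~\ref{tab:num} evaluates $\kappa_0$ and $\kappa_1$ at the parameters
reported for MNIST in \cite{huang}: $\eta=0.01$, $\rho=37.36$, $\mu=5.48$ and
$\beta=0.57$. The entries are values of the two formulas, not results of
training runs.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\caption{Error coefficients for $h$ local steps.}
\label{tab:num}
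\centering
\begin{tabular}{c|c|c|c|c}
\hline
 & $h=1$ & $h=5$ & $h=10$ & $h=20$\\
\hline
$\kappa_1$ & $0.083$ & $0.198$ & $0.687$ & $11.5$\\
$\kappa_0$ & $0.083$ & $0.083$ & $0.083$ & $0.083$\\
\hline
\end{tabular}
\end{table}

\subsection{Tightness}
Take two candidates of equal data size with losses $\frac{\mu}{2}w^2-cw$ and
$\frac{\mu}{2}w^2+cw$ on $\mathbb{R}$, where $c>0$. Then
$F(w)=\frac{\mu}{2}w^2$. Let only the first participate, with exact gradients
and $w^0=0$. After $m$ local steps in total, its model is
$\frac{c}{\mu}(1-(1-\mu\eta)^m)\in[0,c/\mu]$. Thus $\Lambda(\N)=c$, and
Assumption~\ref{as} holds with $\beta=c$ and any $\rho\in[\mu,1/\eta)$.
Moreover,
\[
\lim_{T\to\infty}\Delta(w^T)=\frac{c^2}{2\mu}
=(1-\rho\eta)\,\kappa_0\Lambda(\N).
\]
So under Assumption~\ref{as}, for every $h$, the coefficient in
\eqref{eq:main} cannot be taken below $(1-\rho\eta)\kappa_0$.

\section{Related Work}
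The model and the bound with coefficient $\kappa_1$ are due to Huang et al.\
\cite{huang}. Their proof is in a separate supplement that was not available
to us. Our comparison is therefore with the drift method of Wang et al.\
\cite{wang}, whose exponential factor appears in $\kappa_1$ and also in the
mini-batch bound of Liu et al.\ \cite{liu}. That method needs a recursion for
distances as well as one for losses, and it uses the smoothness of every
client's loss. Our point $\bu$ can be seen as the virtual trajectory cut down
to a single step, which removes the recursion for distances altogether. In
exchange we rely on convexity, which \cite{huang} assumes. The drift estimate
of \cite{wang} also captures a cancellation between clients under full
participation, which neither \cite[Theorem~1]{huang} nor our bound reflects.

The closest argument we know is that of Hou et al.\ \cite[App.~E.1.1]{hou}.
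It already follows the global loss along each local trajectory and then
averages by convexity, and we do not claim that plan as new. Its local step
uses the descent lemma, a polarization identity and a bias--variance
decomposition, and leads to a version of \eqref{eq:known} in expectation.
Estimates of this kind are standard for inexact gradient methods
\cite{friedlander,ajalloeian}. They do not give \eqref{eq:main} as they
stand. Even when every $\chi_k$ is zero, \eqref{eq:known} has rate
$1-\mu\eta$, which is worse than $\phi$ whenever $\eta<1/(2\rho)$. This range
includes the MNIST parameters above.

What we add is the estimate \eqref{eq:step} and the observation that it
proves the theorem of \cite{huang} with a better coefficient. It has rate
$\phi$ and is linear in each client's own error $\chi_k$, so averaging
produces $\Lambda(\N)$ with no further work. Deriving linear rates from the
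Polyak--{\L}ojasiewicz condition \cite{karimi} and shifting an affine
recursion by its fixed point are both classical.

\section{Conclusion}
The convergence bound behind IMFL-AIGC follows from the one-step inequality
\eqref{eq:step} and the averaging inequality \eqref{eq:round}. The proof
never compares the models of different clients. It holds under hypotheses
that every smooth strongly convex global loss satisfies, and it shows that
the exponential dependence of the error coefficient on the number of local
steps is unnecessary.

\end{document}
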